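# Exact Learning Curve of the $l_0$ Norm Constrained Recursive Least Squares Algorithm under Coloured Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$ norm constrained recursive least squares (RLS) filter is expected to learn a sparse system faster than conventional RLS. Existing analyses replace the sample correlation matrix by its mean, and so cannot describe the first $N$ iterations of a filter of length $N$. This paper analyses that phase rigorously for a tapped delay line, with no independence assumption and no assumption on the law of the tap weights. When the filter is started from a small random vector, its mean square deviation (MSD) is shown to be $(e^{-n^2/N}+o(1))\|s\|^2$. This holds for every system $s$ with at most $N^{1/2-\eta}$ nonzero taps and over a polynomial range of attraction strengths. The filter therefore learns from order $\sqrt N$ samples, where RLS needs order $N$. The curve is the same for a wide class of input spectra, including some whose eigenvalue spread is an arbitrary power of $N$, provided the noise is not far above the spectral floor. Upper bounds for the all-zero start and lower bounds on the learning time are also proved. Finally, a modified gain is shown to make the learning time nearly linear in the sparsity.

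## I. Introduction

Echo paths and multipath channels have long impulse responses with few active taps. Classical adaptive filters ignore this structure. Conventional RLS is insensitive to the colour of its input, but needs about as many samples as it has taps. Compressive sensing suggests that far fewer should suffice, and this has motivated filters such as $l_0$ LMS [1], SPARLS [2] and convex regularized RLS [3]. The $l_0$ RLS algorithm of [3] adds a zero attractor to the RLS update, with the aim of improving both the steady state and the speed of convergence.

Its performance was analysed in [4], [5], following the treatment of $l_0$ LMS in [6]. A transient model of $l_1$ RLS for coloured input was given in [7]. These works use the independence assumption, take tap weights to be Gaussian, and replace the sample correlation matrix by its mean. Before time $N$ that matrix is singular up to its initialization, so the last step is not valid there. Yet this is the only period in which a sparse filter can beat the convergence time of RLS. Colour raises a second difficulty. It is suggested in [4] that white input loses no generality because the regressor can be rotated, but a rotation of the taps destroys sparsity.

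The closest rigorous results concern batch problems. Zero-point attracting projection [8] was shown in [9] to converge on a fixed data set, with a bound on the number of iterations. White Toeplitz data satisfy the restricted isometry property [10]. For coloured data the usual guarantees deteriorate with the extremes of the spectrum [11]. With independent regressors such a loss can be real: for random walk covariates, basis pursuit needs order $\sqrt N$ samples to recover two taps [12].

The present work determines the learning curve of $l_0$ RLS in its initial phase (Theorem 4.2). The proof rests on two facts.

1. The RLS gain whitens the data along the time axis, which leaves the sparse system unchanged. The input colour then enters mainly through its predictive information, which is only logarithmic in $N$ for the ARMA inputs considered below (Theorem 4.1).
2. Each zero tap behaves as a first order sigma-delta modulator, whose state has a closed form.

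Several tools are borrowed. The closed form is due to Gray and coauthors [13]. Control of dithered quantization error uniformly over a low-dimensional set is used in [14]. Whitening the rows of a design appears in [15], and the concentration inequality is that of [10]. To the best of our knowledge, neither the learning curve nor the isometry theorem for coloured input has appeared before.

## II. Preliminaries

Let $s\in\mathbb R^N$ have support $S$, with $|S|=K$. We normalize $\|s\|=1$, which only rescales the noise and the parameters. The regressor and the output are
$$x_n=[x(n),\dots,x(n-N+1)]^T,\qquad y_n=s^Tx_n+\nu_n .$$
Put $P_n=\Phi_n^{-1}$, where $\Phi_0=\delta I$ and $\Phi_n=\lambda\Phi_{n-1}+x_nx_n^T$ with $0<\lambda\le1$. The $l_0$ RLS recursion of [3], [4] is
$$w_n=w_{n-1}+P_nx_n(y_n-x_n^Tw_{n-1})-\kappa\beta P_n\psi(w_{n-1}),\tag{1}$$
where $\psi(t)=\operatorname{sgn}(t)(1-\beta|t|)_+$ acts entrywise and $\operatorname{sgn}(0)=1$. The MSD is $D_n=\mathbb E\|w_n-s\|^2$. The attraction strength is measured by
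$$\mu=\kappa\beta/\delta,\qquad \mu_n=\mu\lambda^{-n}.$$
Setting $\beta=0$ in $\psi$ while keeping $\mu$ fixed gives $l_1$ RLS, which is covered as well.

For $n\le N$, let $X_n$ have rows $x_1^T,\dots,x_n^T$, and let $Y_n$ and $\boldsymbol\nu_n$ collect the outputs and the noise. Under the assumptions below $X_n$ has full row rank almost surely. Write $\mathcal R_n$ for its row space, $\Pi_n$ for the orthogonal projection onto $\mathcal R_n$, and $X_n^+$ for its pseudoinverse. Let $W_n=\delta^{-1}\operatorname{diag}(\lambda^{-1},\dots,\lambda^{-n})$.

Multiplying (1) by $\Phi_n/(\lambda^n\delta)$ and summing over time gives
$$(I+X_n^TW_nX_n)w_n=w_0+X_n^TW_nY_n-\sum_{m\le n}\mu_m\psi(w_{m-1}).\tag{2}$$
Define $u_0=0$ and
$$u_n=X_n^TW_n(Y_n-X_nw_n),\quad b_n=u_n-u_{n-1},\quad v_n=w_{n-1}-\mu_n\psi(w_{n-1}).$$
Then $u_n,b_n\in\mathcal R_n$, and (2) becomes
$$w_n=w_0+u_n-\sum_{m\le n}\mu_m\psi(w_{m-1})=v_n+b_n.\tag{3}$$
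Since $Y_n-X_nw_n=W_n^{-1}(X_n^+)^Tu_n$, we also have
$$\Pi_n(w_n-s)=X_n^+\boldsymbol\nu_n-E_nu_n,\qquad E_n=X_n^+W_n^{-1}(X_n^+)^T.\tag{4}$$
The matrix $E_n$ is positive semidefinite, has range in $\mathcal R_n$, and satisfies $\|E_n\|\le\delta\|X_n^+\|^2$. These identities are exact.

Throughout, $\ell=\ln N$. The notation $a\lesssim b$ means $a\le\ell^Cb$ for an absolute constant $C$ and all large $N$. An event holds *with high probability* if, for each fixed $A'$, it fails with probability at most $N^{-A'}$ once $N$ is large. The restriction of a vector $h$ to an index set $U$ is $h_U$.

## III. Modelling and assumptions

We study the iterations $n\le T$ for a horizon $T\le N$. Fix a constant $A$. All other quantities may depend on $N$.

- **A.1** The input $\{x(n)\}_{n\in\mathbb Z}$ is a zero mean stationary Gaussian sequence. Its spectral density $f$ satisfies $N^{-A}\le f_{\min}\le f\le N^A$.
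- **A.2** The noise is independent of the input and i.i.d. $\mathcal N(0,P_\nu)$, with $P_\nu\ge0$.
- **A.3** $\delta\ge N^{-A}$ and $\lambda^{T+1}\ge1/2$.

Write $\int$ for the average over the unit circle. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials of the weight $f$. The leading coefficient of $\varphi_j$ is $1/\sigma_j$, where $\sigma_j^2$ is the prediction error of order $j$. These errors decrease to $\sigma_\infty^2=\exp\int\ln f$. Define
$$F_n=f\sum_{j<n}|\varphi_j|^2,\qquad \mathcal I=\sum_{j<T}\ln\frac{\sigma_j^2}{\sigma_\infty^2},\qquad \Lambda=\sup F_T .$$

The following points explain these choices.

1) A.1 requires the delay line to be full when adaptation begins, as after a change of the echo path. If the input were switched on at time 1, no algorithm could see the last tap before time $N$.

2) The quantity $\mathcal I/2$ is the mutual information between $T$ input samples and their past, called here the predictive information. By the strong Szegő theorem [16], $\mathcal I\le\sum_{k\ge1}k|c_k|^2$, where $c_k$ are the Fourier coefficients of $\ln f$. Also $\Lambda\le T\sup f/f_{\min}$. White input has $\mathcal I=0$ and $\Lambda=T$.

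3) Consider an ARMA input with at most $r$ poles $a_i$ and at most $r$ zeros, all of modulus at most $\varrho<1$. Then
$$\mathcal I\le4r^2\ln\frac1{1-\varrho^2},\qquad \Lambda\le T+r+\frac{2r}{1-\max|a_i|}.$$
The first bound follows from $|c_k|\le2r\varrho^k/k$. For the second, $\sqrt f|\varphi|$ with $\deg\varphi<T$ is the modulus of a function $Q/\prod(1-a_iz)$ with $\deg Q<T+2r$. This space has the Takenaka–Malmquist orthonormal basis, made of $T+r$ monomials and $r$ functions of squared modulus at most $2/(1-|a_i|)$. The bound is the resulting estimate of its reproducing kernel.

In particular, let $r$ be fixed, let the poles stay at distance $N^{-1+\eta}$ from the circle, and let the zeros stay at any polynomially small distance. Then $\mathcal I=O(\ell)$ and $\Lambda=O(T+N^{1-\eta})$, although the eigenvalue spread can be any power of $N$.

4) The function $F_n/n$ is the spectrum that the filter effectively sees. It is classical that it tends to 1 almost everywhere [17]. We need the following quantitative form.

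**Lemma 3.1.** *For $n\le T$, $\int(\sqrt{F_n}-\sqrt n)^2\le\mathcal I$.*

*Proof.* See Appendix A. ∎

## IV. Performance analysis

In this section $C_0$ is a sufficiently large absolute constant.

### A. Isometry of the gain matrix

The next theorem takes the place of the approximation of $P_n$ by its mean. Let $L_n$ be the lower triangular matrix whose rows are the coefficients of $\varphi_0,\dots,\varphi_{n-1}$, and put $Z_n=L_nX_n$.

**Theorem 4.1.** *With high probability, for all $n\le T$, all $t\le N$ and all $t$-sparse unit vectors $h$,*
$$\big|\|Z_nh\|^2-n\big|\lesssim\sqrt{nt(1+\mathcal I)}+t(1+\mathcal I).\tag{5}$$
*If $\Lambda\le N\ell^{-C_0}$, then also $\|X_n^+\|^2\le2/(Nf_{\min})$ and*
$$\big|Nh^T\Pi_nh-n\big|\lesssim\sqrt{nt(1+\mathcal I)}+t(1+\mathcal I)+n\sqrt{\Lambda/N}.\tag{6}$$

*Proof.* See Appendix B. ∎

The matrices $Z_n$ and $X_n$ have the same null space. Hence (5) and [18] show that noiseless basis pursuit recovers every $K$-sparse system from $\ell^{C_0}K(1+\mathcal I)$ consecutive outputs, without knowing $f$. Comparison with [12] shows that the independence assumption is not harmless in this regime.

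### B. Instantaneous mean square deviation analysis

We start the filter from a *dithered* vector $w_0$. Its entries are i.i.d. uniform on $[-\mu,\mu]$ and independent of the data. One step of the attractor moves each zero tap by about $\mu$ in any case, so this adds no error of a new order. Define
$$M=\mu N^{3/4},\qquad J=1+\mathcal I+\frac{P_\nu}{f_{\min}},\qquad \varepsilon=\sqrt N(\mu\beta+1-\lambda),$$
$$\rho'=\frac{M\sqrt K}{N^{1/4}}+M\varepsilon^{1/4}+\sqrt{\frac\Lambda N}+\frac{\delta J}{f_{\min}\sqrt N},\qquad \rho=\frac JM+\rho' .$$

**Theorem 4.2.** *Let $T=\lfloor\sqrt{N\ell}\rfloor$ and let $w_0$ be dithered. If $\rho\le\ell^{-C_0}$, then with high probability*
$$\max_{n\le T}\big\|w_n-(1-e^{-n^2/(2N)})s\big\|\le\ell^{C_0}\rho .$$

*Proof.* See Appendix C. ∎

**Corollary 4.1.** *Fix $\eta>0$ and $0<a<\eta/5$. Take $T$ and $w_0$ as above and $\mu=N^{-3/4+a}$. Suppose that $J\le N^{o(1)}$ and*
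$$K\le N^{\frac12-\eta},\quad\beta\le N^{\frac14-\eta},\quad1-\lambda\le N^{-\frac12-\eta},\quad\delta\le f_{\min}N^{\frac12-\eta},\quad\Lambda\le N^{1-\eta}.$$
*Then there is $c=c(a,\eta)>0$ such that, uniformly in $n\le T$,*
$$D_n=e^{-n^2/N}+O(N^{-c}).$$

*Proof.* Every term of $\rho$ is at most a negative power of $N$, so only the exceptional event needs attention. For any matrix $G$ one has $\|(I+G^TG)^{-1}G^T\|\le1$. Therefore (2) gives
$$\|w_n-s\|\le1+(2T+1)\mu\sqrt N+\sqrt{2/\delta}\,\|\boldsymbol\nu_T\|.$$
The fourth moment of this bound is polynomial in $N$. By the Cauchy–Schwarz inequality the exceptional event contributes $O(1/N)$. ∎

The limiting curve does not involve $K$, the tap magnitudes, the tuning parameters or the input spectrum. The spectral floor enters the conditions only through $P_\nu/f_{\min}$ and $\delta/f_{\min}$. For example, an AR(1) input with unit innovations has $f_{\min}\ge1/4$ wherever its pole lies.

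For comparison, conventional RLS started at zero stays in $\mathcal R_n$. Its squared deviation is at least $1-s^T\Pi_ns$, which is still $1-o(1)$ at time $T$. Averaged over the position of a single tap, this lower bound equals $1-n/N$.

The mechanism is as follows. A zero tap nearly obeys $w\mapsto w-\mu\operatorname{sgn}(w)+b$, which is a sigma-delta modulator with input $b$. Unless it is overloaded, its state is a sawtooth function of the accumulated input. The zero taps thus carry a noise-like pattern that is almost orthogonal to $\mathcal R_n$ and explains none of the data. The whole remaining error is projected again at every iteration, and each active tap recovers the fraction $n/N$ of its own error. This produces the factor $\prod_{m\le n}(1-m/N)\approx e^{-n^2/(2N)}$.

### C. Learning time analysis

At high signal-to-noise ratio, the same time scale is reached without dither. The next result also allows $K>\sqrt N$. Its proof adapts the subgradient argument of [9] to a growing data set.

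**Theorem 4.3.** *Let $w_0=0$, $0<\epsilon\le1$ and $\Lambda\le N\ell^{-C_0}$. Put $t=\lfloor T/(\ell^{C_0}(1+\mathcal I))\rfloor$ and suppose that*
$$t\ge C_0(K+\beta^2),\quad Tt\ge C_0N/\epsilon,\quad C_0\delta\le\epsilon tf_{\min},\quad C_0TP_\nu\le\epsilon^2tf_{\min}.$$
*If $\mu=100/(T\sqrt t)$, then $\|w_T-s\|\le\epsilon$ with high probability.*

*Proof.* See Appendix D. ∎

Up to logarithms, the required horizon is $\sqrt{N(1+\mathcal I)/\epsilon}+(K+\beta^2)(1+\mathcal I)$. The next theorem limits what tuning can achieve.

**Theorem 4.4.** *There is an absolute constant $C_1$ for which the following statements hold with high probability.*

*(a) Take $T$ and $w_0$ as in Theorem 4.2. Let $\mu\ge0$, $KJ\le\sqrt N$ and $\rho'\le\ell^{-C_0-2}$. Then $\|w_n-s\|\ge1-1/\ell$ for $1\le n\le\sqrt N/(J\ell^{C_1})$.*

*(b) Let $\|w_0\|_\infty\le\mu$ and $\beta\le\sqrt N/8$. Suppose that $K(1+\mathcal I)\le T\le N^{1/3}\ell^{-C_1}$ and $T\Lambda\le N\ell^{-C_1}$. Then, whatever $\mu$, $\delta$ and $P_\nu$ are, no two consecutive iterates up to time $T$ both lie within $1/2$ of $s$.*

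*Proof.* See Appendix E. ∎

Thus weakening the attraction cannot improve the square-root law beyond the factor $J\ell^{C_1}$, and no attraction strength gives the logarithmic dependence on $N$ of compressive sensing. A larger gain removes this obstruction. Let $\mathcal H_K$ keep the $K$ largest entries of a vector, and consider the following form of iterative hard thresholding [19]:
$$\hat s_n=\mathcal H_K\Big(\hat s_{n-1}+\frac NnX_n^+(Y_n-X_n\hat s_{n-1})\Big).\tag{7}$$
Here $X_n^+(Y_n-X_nz)$ is the limit as $\delta\to0$ of $w_n^{\rm RLS}-z+\delta\lambda^nP_nz$. So (7) needs the conventional RLS solution and one product with $P_n$, as (1) does.

**Corollary 4.2.** *Let $\Lambda\le N\ell^{-C_0}$, $n_0=\lceil\ell^{C_0}K(1+\mathcal I)\rceil$ and $\hat s_{n_0}=0$. With high probability, for $n_0<n\le T$,*
$$\|\hat s_n-s\|\le2^{-(n-n_0)}+\ell^{C_0}\sqrt{KP_\nu/(nf_{\min})}.$$

*Proof.* Let $z$ be the argument of $\mathcal H_K$, and let $U$ be the union of the supports of $s$, $\hat s_{n-1}$ and $\hat s_n$. Then $\|\hat s_n-s\|\le2\|(z-s)_U\|$, and
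$$z-s=(I-\tfrac Nn\Pi_n)(\hat s_{n-1}-s)+\tfrac NnX_n^+\boldsymbol\nu_n .$$
By (6), the $U\times U$ block of $I-\frac Nn\Pi_n$ has norm at most $1/4$. Given the input, the $k$th entry of $X_n^+\boldsymbol\nu_n$ is Gaussian with variance at most
$$P_\nu\|X_n^+\|^2(\Pi_n)_{kk}.\tag{8}$$
This is at most $4nP_\nu/(N^2f_{\min})$. Each step therefore halves the error and adds a term $\lesssim\sqrt{KP_\nu/(nf_{\min})}$. Summing the geometric series proves the claim. ∎

## V. Conclusion

The initial convergence of $l_0$ RLS has been analysed on a tapped delay line without the customary approximations. The learning curve is $e^{-n^2/N}$, and it is unchanged over a wide class of coloured inputs. The square-root time scale can be removed by rescaling the gain and thresholding.

Some limitations remain. The exact curve is proved for the dithered start; for the zero start only bounds on the learning time are obtained. For attraction stronger than Theorem 4.4(a) allows, the lower bound proved here is $N^{1/3}$ rather than $N^{1/2}$. The results are asymptotic in $N$ and do not address the steady state. No simulations are reported.

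## Appendix A: Proof of Lemma 3.1

Jensen's formula gives $\int\ln|\varphi_j|^2\ge-\ln\sigma_j^2$. By concavity of the logarithm,
$$\int\ln\frac{F_n}n\ge\frac1n\sum_{j<n}\int\ln(f|\varphi_j|^2)\ge-\frac{\mathcal I}n .$$
Jensen's inequality then gives $\int\sqrt{F_n/n}\ge e^{-\mathcal I/(2n)}\ge1-\mathcal I/(2n)$. Since $\int F_n=n$,
$$\int(\sqrt{F_n}-\sqrt n)^2=2n\Big(1-\int\sqrt{F_n/n}\Big)\le\mathcal I .\qquad∎$$

## Appendix B: Proof of Theorem 4.1

We use the following consequence of [10, Theorem 3.1 and Eq. (2.1)]. Let $\xi$ be a standard Gaussian vector. Let $\mathcal A$ be a set of matrices with Frobenius radius $d_F$, operator norm radius $d$, and operator norm covering numbers $\mathcal N(u)$. Put $\Gamma=d+\int_0^d\sqrt{\ln\mathcal N(u)}\,du$. Then, with probability at least $1-2e^{-c\ell^2}$,
$$\sup_{G\in\mathcal A}\big|\|G\xi\|^2-\mathbb E\|G\xi\|^2\big|\le C\ell^2\,\Gamma(\Gamma+d_F).\tag{9}$$

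For $p\in\mathbb R^n$ put $\varphi_p=\sum_{j<n}p_j\varphi_j$, and let $\hat h$ be the transfer function of $h$. The variable $p^TZ_nh$ is one sample of the input passed through both filters. Hence
$$\operatorname{Var}(p^TZ_nh)=\int f|\varphi_p|^2|\hat h|^2.\tag{10}$$
The input samples involved are a linear image of a standard Gaussian vector $\xi$. So $Z_nh=G_h\xi$ and $Z_n^Tp=G'_p\xi$, with $G_h$ linear in $h$ and $G'_p$ linear in $p$. From (10),
$$\|G_h\|\le\|\hat h\|_\infty,\qquad\|G_h\|_F^2=\int|\hat h|^2F_n,$$
$$\|G_p'\|\le\|p\|_*:=\sup\sqrt f\,|\varphi_p|,\qquad\|G'_p\|_F^2=N\|p\|^2 .$$

### A. Sparse vectors

A $t$-sparse unit vector has $\|\hat h\|_\infty\le\|h\|_1\le\sqrt t$. Lemma 3.1 and the triangle inequality in $L^2$ give
$$\big|\|G_h\|_F-\sqrt n\big|\le\sqrt{t\mathcal I}.$$
The entropy estimate is the one in [10, Section 4], which we recall. A volume argument gives $\ln\mathcal N(u)\le t\ln(N(1+2\sqrt t/u))$. The norm $\|\hat h\|_\infty$ is comparable to a maximum over $O(N)$ frequencies, so Maurey's empirical method gives $\ln\mathcal N(u)\le Ct\ell^2/u^2$. Using the first bound for $u\le1$ and the second for $u>1$ yields $\Gamma\lesssim\sqrt t$. Now (9) and a union bound over $n$ and $t$ prove (5).

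### B. The row Gram matrix

Take $n=T$ and let $p$ range over the unit sphere, on which $\|p\|_*\le\sqrt\Lambda$. Let $g$ be standard Gaussian in $\mathbb R^T$.

Divide the circle into arcs of length at most $N^{-A-3}$. In each arc choose a point $\omega_i$ at which $f$ is at least half its supremum over the arc. Bernstein's inequality gives $\|\varphi_g'\|_\infty\le T\sqrt{T/f_{\min}}\,\|g\|$. Therefore
$$\|g\|_*\le\sqrt2\max_i\sqrt{f(\omega_i)}\,|\varphi_g(\omega_i)|+\|g\|/N .$$
The maximum runs over polynomially many complex Gaussian variables with second moment at most $\Lambda$. So $\mathbb E\|g\|_*\lesssim\sqrt\Lambda$.

The dual Sudakov inequality [20] states that $\sqrt{\ln\mathcal N(u)}\le C\,\mathbb E\|g\|_*/u$. For $u\le\sqrt{\Lambda/T}$ we use instead the volume bound $\ln\mathcal N(u)\le T\ln(1+2\sqrt\Lambda/u)$. Together these give $\Gamma\lesssim\sqrt\Lambda$. For $\Lambda\le N$, (9) then yields
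$$\|Z_TZ_T^T/N-I\|\lesssim\sqrt{\Lambda/N}.\tag{11}$$
The same bound holds for $n\le T$, because $Z_n$ consists of the first rows of $Z_T$.

Since $\Pi_n=Z_n^T(Z_nZ_n^T)^{-1}Z_n$, (5) and (11) imply (6). Finally, $L_n^{-1}L_n^{-T}$ is the covariance matrix of $n$ consecutive input samples, which is at least $f_{\min}I$. Thus $X_nX_n^T\succeq\frac N2f_{\min}I$. ∎

## Appendix C: Proof of Theorem 4.2

The exponents hidden in $\lesssim$ below do not depend on $C_0$, which is chosen last.

### A. A lemma on the dither

**Lemma C.1.** *Fix the input and a number $\tau\in[1/N,1]$. With high probability over $w_0$, the following holds for all $n\le T$. Let $a\in\mathcal R_T$ with $\|a\|\le N^2$, let $e\in\mathbb R^N$, and let $U$ be an index set. Suppose that $d\in[-1,1]^N$ satisfies*
$$d_k\equiv w_{0,k}/\mu+n+a_k+e_k\pmod2\qquad(k\notin U).$$
*Then $\|\Pi_Td\|^2\lesssim T+|U|+\tau N+\|e\|_1/\tau$.*

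*Proof.* Take an $N^{-2}$-net of the admissible vectors $a$, with at most $(3N^4)^T$ points. For a net point $a$, let $\zeta\in[-1,1)^N$ be the reduction of $w_0/\mu+n\mathbf 1+a$ modulo 2. Its entries are i.i.d. uniform.

Hoeffding's inequality and a $1/2$-net of the unit sphere of $\mathcal R_T$ show that $\|\Pi_T\zeta\|\le2\ell\sqrt T$, except with probability $5^Te^{-T\ell^2/2}$. Chernoff's bound shows that at most $2\tau N+T\ell^2$ entries have $|\zeta_k|\ge1-\tau$, except with probability $e^{-T\ell^2}$. By a union bound, both statements hold for all net points and all $n$.

Given a general $a$, replace it by a nearest net point and absorb the difference into $e$. This changes $\|e\|_1/\tau$ by at most 1. If $k\notin U$, $|e_k|\le\tau$ and $|\zeta_k|<1-\tau$, then $\zeta_k+e_k\in(-1,1)$, and so $d_k=\zeta_k+e_k$. It follows that
$$\|d-\zeta\|^2\le\tau^2N+4\big(|U|+\|e\|_1/\tau+2\tau N+T\ell^2\big).\qquad∎$$

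### B. The good event

The hypothesis on $\rho$ implies $M\ge J$, $\varepsilon\le\rho^4$, $\mu\sqrt N\le\rho$ and $T\mu\beta\le1/8$. By A.3, $\mu\le\mu_n\le2\mu$ for $n\le T+1$. Set
$$\alpha=\sqrt{2T/N},\quad B=6\alpha\sqrt J,\quad t_0=\lceil(4\alpha B/\mu)^2\rceil,\quad t=K+\lceil\ell\rceil t_0 .$$
Then
$$tJ\lesssim KJ+J^2\sqrt N/M^2\le2\rho^2\sqrt N,$$
and in particular $t\le T$.

By Theorem 4.1, with high probability, for all $n\le T$ and $|U|\le2t$,
$$\big\|(\Pi_n-\tfrac nNI)_{U\times U}\big\|\lesssim\rho N^{-1/2}.\tag{12}$$
Consequently $\|\Pi_nh\|\le\alpha\|h\|$ for $h$ supported on $U$. By duality,
$$\|b_U\|\le\alpha\|b\|\qquad(b\in\mathcal R_n).\tag{13}$$
We also have $\|\boldsymbol\nu_T\|\le2\sqrt{P_\nu T}$ with high probability. Together with (8) and the bound on $\|X_n^+\|$, this gives
$$\|X_n^+\boldsymbol\nu_n\|\le2\alpha\sqrt J,\quad\|X_n^+\boldsymbol\nu_n\|_\infty\lesssim\sqrt JN^{-3/4},\quad T\|E_n\|\lesssim\rho/J.\tag{14}$$
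We work on the intersection of these events with that of Lemma C.1, for $\tau=\max(\sqrt\varepsilon,1/N)$. The rest of the argument is deterministic.

### C. Separating the sparse part

Write $v_n=q_n+d_n$, where
$$q_{n,k}=\begin{cases}v_{n,k},&k\in S,\\ \operatorname{sgn}(v_{n,k})(|v_{n,k}|-\mu_n)_+,&k\notin S.\end{cases}$$
Then $\|d_n\|_\infty\le\mu_n$. Let $U_n=S\cup\operatorname{supp}q_n$.

For every $k$,
$$|v_{n+1,k}|=\big||w_{n,k}|-\mu_{n+1}(1-\beta|w_{n,k}|)_+\big|,\qquad |w_{n,k}|\le\mu_{n+1}+|q_{n,k}+b_{n,k}|.$$
Therefore
$$|q_{n+1,k}|\le\big(|q_{n,k}+b_{n,k}|-\mu(1-\beta|w_{n,k}|)_+\big)_+\qquad(k\notin S).\tag{15}$$
From (3) and (4),
$$b_n=\Pi_n(s-q_n)-\Pi_nd_n+X_n^+\boldsymbol\nu_n-E_nu_n.\tag{16}$$

Define the ideal trajectory by $\bar q_1=0$ and $\bar q_{n+1}=\bar q_n+\frac nN(s-\bar q_n)$. Put $\Delta_n=q_n-\bar q_n$. We prove the following statement by induction, for $n\le T+1$:

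$(H_n)$ $\quad|U_m|\le t$ and $\|\Delta_m\|\le1$ for $m\le n$, and $\|b_m\|\le B$ for $m<n$.

Since $\|w_0\|_\infty\le\mu$, we have $\|v_1\|_\infty\le\mu_1$. So $U_1=S$ and $\|\Delta_1\|\le2\mu\sqrt K$, which gives $(H_1)$. Now assume $(H_n)$ for some $n\le T$.

### D. The induction step

*Step 1: $d_n$ is nearly orthogonal to the data.* The definition of $v_m$ gives
$$\frac{v_m}{\mu_m}=\frac{w_{m-1}}{\mu_{m-1}}-\operatorname{sgn}(w_{m-1})+e_m,\qquad|e_m|\le\Big(\beta+\frac{1-\lambda}\mu\Big)|w_{m-1}|$$
entrywise. Every sign is congruent to 1 modulo 2. Substituting $w_m=v_m+b_m$ repeatedly, we obtain
$$\frac{v_n}{\mu_n}\equiv\frac{w_0}\mu+n\mathbf 1+a+e\pmod2,\qquad a=\sum_{m<n}\frac{b_m}{\mu_m},\quad e=\sum_{m\le n}e_m .$$
Here $a\in\mathcal R_T$ and $\|a\|\le TB/\mu\le N^2$. For $m<n$, $(H_n)$ and $M\ge J$ give
$$\|w_m\|_1\le3\sqrt t+2\mu N+\sqrt NB\lesssim\mu N .$$
Hence $\|e\|_1\lesssim\varepsilon N$. Outside $U_n$ we have $d_n=v_n$, so Lemma C.1 applies to $d_n/\mu_n$. It yields
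$$\|\Pi_nd_n\|\le\|\Pi_Td_n\|\lesssim\mu\big(\sqrt T+\varepsilon^{1/4}\sqrt N\big)\lesssim\rho N^{-1/4}.\tag{17}$$

*Step 2: the size of $b_n$.* In (16) write $u_n=u_{n-1}+b_n$ and use $\|(I+E_n)^{-1}\|\le1$. The vector $s-q_n$ is supported on $U_n$ and has norm at most 2. Also $\|u_{n-1}\|\le TB$. By (14) and (17),
$$\|b_n\|\le2\alpha+\alpha+2\alpha\sqrt J+B/6\le B .$$

*Step 3: few zero taps are overloaded.* Let $k\notin S$ with $q_{n+1,k}\ne0$. We claim that the average of $|b_{m,k}|$ over some interval of times ending at $n$ exceeds $\mu/2$.

Suppose first that $\beta|w_{m,k}|\le1/2$ for all $m\le n$. Let $m_0\le n$ be the last time at which $q_{m_0,k}=0$. Then (15) gives
$$0<|q_{n+1,k}|\le\sum_{m=m_0}^n(|b_{m,k}|-\mu/2),$$
which is the claim. Otherwise $|w_{m,k}|>1/(2\beta)\ge4T\mu$ for some $m\le n$. By (15), $|w_{m,k}|\le2\mu+\sum_{j\le n}|b_{j,k}|$. So the claim holds for the interval $[1,n]$.

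Put $b_m=0$ for $m\le0$. Rounding up the length of the interval, we find a power of two $L\le2T$ with
$$\frac1L\sum_{n-L<m\le n}|b_{m,k}|>\frac\mu4 .$$
For fixed $L$, consider the vector of these averages. By (13), its restriction to any $t_0$ coordinates has norm at most $\alpha B\le\mu\sqrt{t_0}/4$. Thus fewer than $t_0$ indices qualify. There are at most $\ell$ values of $L$, so $|U_{n+1}|\le t$.

*Step 4: the error recursion.* Let $U=U_n\cup U_{n+1}$. On $S$, the vector $q_{n+1}$ differs from $q_n+b_n$ by at most $2\mu$ in each entry. Outside $S$, we use (15) and the fact that $\bar q_{n+1}$ vanishes there. This gives
$$\|\Delta_{n+1}\|\le\|(q_n+b_n-\bar q_{n+1})_U\|+2\mu\sqrt K .$$
By (16),
$$q_n+b_n-\bar q_{n+1}=(1-\tfrac nN)\Delta_n+(\Pi_n-\tfrac nNI)(s-q_n)-\Pi_nd_n+X_n^+\boldsymbol\nu_n-E_nu_n .$$
Restricted to $U$, each of the last four terms has norm $\lesssim\rho N^{-1/2}$:

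- the first by (12);
- the second by (13) and (17);
- the third by (14) and $tJ\lesssim\rho^2\sqrt N$;
- the fourth by (13), (14) and $\|u_n\|\le TB$.

Moreover $\mu\sqrt K\le\rho N^{-1/2}$. So $\|\Delta_{n+1}\|\le\|\Delta_n\|+\ell^C\rho N^{-1/2}$, with $C$ independent of $n$. Summing over at most $T$ steps gives $\|\Delta_{n+1}\|\lesssim\rho$. This is at most 1 when $C_0$ is large, which proves $(H_{n+1})$.

### E. Completing the proof

We have
$$\|w_n-q_{n+1}\|\le\|w_n-v_{n+1}\|+\|d_{n+1}\|\le4\mu\sqrt N\le4\rho .$$
Also $\bar q_{n+1}=\big(1-\prod_{m\le n}(1-m/N)\big)s$. The product differs from $e^{-n^2/(2N)}$ by $O(T/N+T^3/N^2)$. This is at most $\rho$, since $\rho^2\ge\Lambda/N\ge T/N$. The theorem follows. ∎

## Appendix D: Proof of Theorem 4.3

Write $h_n=w_n-s=p_n+e_n$, where $e_n=\Pi_nh_n$. We work on the events of Theorem 4.1 and $\|\boldsymbol\nu_T\|\le2\sqrt{P_\nu T}$. By (3) and (4),
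$$(I+E_n)e_n=X_n^+\boldsymbol\nu_n-E_n\Big(s+\sum_{m\le n}\mu_m\psi(w_{m-1})\Big).$$
Hence
$$\|e_n\|\le\sqrt{\frac{8TP_\nu}{Nf_{\min}}}+\frac{2\delta}{Nf_{\min}}\big(1+200\sqrt{N/t}\big).$$
With $\theta=10^{-3}$ and $C_0$ large, the hypotheses therefore imply
$$\sqrt N\|e_n\|\le\theta\epsilon\sqrt t,\qquad\mu N\le\theta\epsilon\sqrt t,\qquad\sqrt K\le\theta\sqrt t .$$

By (3), $p_{n+1}=(I-\Pi_{n+1})(p_n-\mu_{n+1}\psi(w_n))$. Thus
$$\|p_{n+1}\|^2\le\|p_n\|^2-2\mu_{n+1}G_n,\qquad G_n=\psi(w_n)^Tp_n-\mu N.\tag{18}$$
Let $U=S\cup\{k:\beta|h_{n,k}|>1/2\}$. For $k\notin S$ we have $\psi(w_{n,k})h_{n,k}\ge0$, and for $k\notin U$ this product is at least $|h_{n,k}|/2$. So
$$G_n\ge\tfrac12\|(h_n)_{U^c}\|_1-\theta\sqrt t\,(\|h_n\|+2\epsilon).\tag{19}$$
While $\|p_n\|\le2$, we have $\|h_n\|\le3$ and $G_n\ge-5\theta\sqrt t$. Then $\|p_n\|^2$ grows by at most $2/T$ per step. As $\|p_0\|=1$, it follows that $\|p_n\|\le2$ for all $n\le T$. Hence $|U|\le K+36\beta^2\le t$.

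Now let $n\ge T/2$. By (6), $\|\Pi_nh\|^2$ lies between $\frac n{2N}\|h\|^2$ and $\frac{2n}N\|h\|^2$ for every $2t$-sparse $h$. Split the entries of $h_n$ outside $U$ into blocks of size $t$, in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\chi=\|(h_n)_{U^c}\|_1/\sqrt t$. Apply the lower bound to $U$ joined with the first block, and the upper bound to each later block. This gives
$$\|h_n\|\le3\chi+2\sqrt{N/T}\,\|e_n\|\le3\chi+2\theta\epsilon .$$
With (19), we obtain $G_n\ge\sqrt t\,\|p_n\|/10$ whenever $\|p_n\|\ge\epsilon/4$. In that case (18) gives $\|p_{n+1}\|\le\|p_n\|-10/T$, where we use $\epsilon\ge C_0/T$.

So $\|p_n\|$ drops below $\epsilon/4$ before time $T$. A single step increases it by at most $2\mu\sqrt N\le\epsilon/4$, so it stays below $\epsilon/2$ afterwards. Since $\|e_T\|\le\theta\epsilon$, we conclude that $\|h_T\|\le\epsilon$. ∎

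## Appendix E: Proof of Theorem 4.4

In both parts $\|w_0\|_\infty\le\mu$. By (3), $(I-\Pi_n)w_n=(I-\Pi_n)z$ for a vector $z$ with $\|z\|_\infty\le(2n+1)\mu$. If $\|w_n-s\|\le1$, then $\|w_n\|\le2$, and so
$$\|w_n-s\|\ge1-s^Tw_n\ge1-2\|\Pi_ns\|-(2n+1)\mu\big(\sqrt K+\sqrt N\|\Pi_ns\|\big).\tag{20}$$
The final bound is trivial if $\|w_n-s\|>1$. In both parts (6) gives $\|\Pi_ns\|\lesssim\sqrt{T/N}$.

*(a)* If $J/M\le\ell^{-C_0-2}$, the claim follows from Theorem 4.2. Otherwise $M\le J\ell^{C_0+2}$. The terms subtracted in (20) are then $\lesssim N^{-1/4}+nM/\sqrt N$. This is at most $1/\ell$ in the stated range of $n$ when $C_1$ is large.

*(b)* For a unit vector $p$, the variable $\|Z_T^Tp\|_1$ has mean $N\sqrt{2/\pi}$. By Appendix B, it is a $\sqrt{N\Lambda}$-Lipschitz function of $\xi$. It therefore exceeds $0.81N$ with probability at most $e^{-cN/\Lambda}$. A $0.01$-net of the sphere has at most $201^T$ points, and $T\Lambda\le N\ell^{-C_1}$. So with high probability $\|Z_T^Tp\|_1\le0.82N$ for all unit $p$.

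Combined with (11), this gives $\|u\|_1\le0.83\sqrt N\|u\|$ for all $u\in\mathcal R_T$. Hence every sign vector is at distance at least $\sqrt N/2$ from $\mathcal R_T$.

Suppose that $w_n$ and $w_{n+1}$ both lie within $1/2$ of $s$. Then
$$\|\psi(w_n)-\operatorname{sgn}(w_n)\|\le\beta\|w_n\|\le\sqrt N/4 .$$
By (3),
$$1\ge\|(I-\Pi_T)(w_{n+1}-w_n)\|\ge\mu\sqrt N/4 .$$
Thus $\mu\le4/\sqrt N$, and the terms subtracted in (20) are $\lesssim T^{3/2}/\sqrt N$. For large $C_1$ this is less than $1/2$, a contradiction. ∎
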